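# The Critical Job Size for Asymptotic Independence in the Limited Fork-Join Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limited fork-join model, each job sends one task to each of $k$ servers chosen at random from $n$. Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant proved that the steady-state workloads of $k$ queues are asymptotically independent in total variation when $k=o(n^{1/4})$. They asked whether $k$ has a critical value. We find it for a broad class of service-time densities, keeping their assumptions of a fixed load below one and a finite second moment.

Suppose the density satisfies a weighted square-integrability condition, as every phase-type, Gamma and Weibull density does. Then asymptotic independence holds if and only if $k=o(\sqrt n)$. When $k^2/n\to c\in(0,\infty)$, the distance from independence converges to the distance between two Gaussian measures. No service-time distribution has a larger threshold.

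Rough densities can have a smaller one. For a positive constant plus a Gamma variable of shape $a$, the critical value is $n^{1/(3-4a)}$ if $a<1/4$, it is $n^{1/2}(\log n)^{-1/4}$ if $a=1/4$, and it is $n^{1/2}$ if $a>1/4$.

## 1 Introduction

### The problem

Jobs arrive at $n$ FIFO servers as a Poisson process. A job has $k$ tasks, which go to $k$ distinct servers picked uniformly at random, and it leaves when its last task is finished. Simultaneous arrivals make the queues dependent. We ask how fast $k$ can grow with $n$ before the queues that one job visits can be told apart from independent queues.

The main theorem of Wang et al. [14] says that they cannot be told apart when $k=o(n^{1/4})$. That paper also shows that independence fails for exponential service when $k=\Theta(n)$. It leaves open whether a critical value separates the two behaviors.

### Motivation

The model describes reading a file from coded storage and running the map phase of a parallel computation. Such systems are often analyzed by treating task delays as independent. Convergence in total variation justifies this for every event involving the task delays, including events about their maximum and other order statistics. The critical value marks where this general guarantee ends.

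### Our approach and what makes this problem hard

The proof in [14] couples the $k$ queues to independent ones until some job visits two of them. For $k\le\sqrt n$ such jobs arrive at a rate of order $k^3/n$, so this coupling cannot pass $n^{1/3}$. Near $\sqrt n$, a positive fraction of all tasks in these queues belong to such jobs. We must therefore decide when shared jobs can be detected from the workloads.

**Regular densities.** We first let each job choose each queue independently. Given the job arrival times, the queues are then i.i.d., with a random law. We show that this law fluctuates around the M/G/1 law by a Gaussian term of size $\sqrt{k/n}$ in $L^2$. The size matches the resolution $1/\sqrt k$ of $k$ samples when $k$ has order $\sqrt n$.

**Rough densities.** Here the $L^2$ approximation can fail. A resampling argument shows that, below $\sqrt n$, only shared jobs that *start* busy periods matter. This reduces the problem to comparing a Poisson cluster process with a Poisson process.

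### Results

Theorem 1 gives the limit of the distance from independence for every limiting value of $k^2/n$, under condition (A) of Section 3. Theorem 2 shows that $k=o(\sqrt n)$ is necessary for every service-time distribution with finite second moment.

Theorem 3 treats densities that satisfy a mild tail bound and an $L^q$-type condition. Any $q>4/3$ gives the threshold $\sqrt n$. For $1<q\le4/3$ we obtain smaller sufficient ranges, and show that they are exact for densities with a matching singularity away from zero.

### Organization of the paper

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 proves Theorems 1 and 2, and Section 6 proves Theorem 3. Section 7 concludes. The appendix lists the standard facts (P1)–(P5) used in the proofs.

## 2 Related Work

**Limited fork-join model.** The closest work is [14]. Its $o(n^{1/4})$ theorem needs no density, whereas our positive results do. It also remarks, without proof, that its method can reach $n^{1/3}$ up to logarithmic factors. Mohanty et al. [10] extend the $o(n^{1/4})$ range to servers of two speeds. We borrow from [14] the use of emptying times to pass between a finite horizon and steady state.

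**Other queueing models.** Bramson, Lu and Prabhakar [2] and Shneer and Stolyar [11] prove asymptotic independence of a fixed number of queues under state-dependent routing. Meijer et al. [9] show that a common arrival process gives Gaussian fluctuations to the longest queue of a Brownian fork-join system.

**Approximate independence.** Sharp bounds for growing numbers of coordinates are known for urns [3, 12], mean-field diffusions [6], permutation mixtures [4] and parking functions [5]. Gaussian profiles in a critical window appear in [3, 5].

**Methods.** The sampling estimate in Lemma 1 is Stam's [12]. Lemma 4 is a mixture form of Le Cam's local asymptotic normality [13, Ch. 7]. The use of a convolution algebra in Lemma 6 goes back to Le Cam [8].

## 3 Model and Notation

**Limited fork-join model.** Let $1\le k=k^{(n)}\le n$ and $p=k/n$. Jobs arrive at rate $\Lambda=\lambda/p$, where $\lambda>0$ is fixed. Service times are i.i.d. copies of $X\sim G$, with $\mathbb EX^2<\infty$ and $0<\rho=\lambda\mathbb EX<1$. Write $\bar G(x)=\mathbb P(X>x)$ for all real $x$.

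Each queue is an M/G/1 queue, whose stationary workload law we call $\pi$. Let $\pi^{(n,m)}$ be the joint law of the steady-state workloads $W_1,\dots,W_m$, and set
$$D_n=d_{TV}\big(\pi^{(n,k)},\pi^{\otimes k}\big).$$
The task delays of a job are distributed as $V_i=W_i+X_i$, $i\le k$, with fresh service times $X_i$. Let $D_n'$ be the total variation distance between their joint law and the product of its marginals. Then $D_n'\le D_n$.

**Basic notation.** The constant $C$ may change from line to line and depends only on $\lambda$, $G$ and $q$. For a signed measure $\alpha$, let $\|\alpha\|_1$ be the total mass of $|\alpha|$, and let $\|\alpha\|_2$ be the $L^2(\pi)$ norm of $d\alpha/d\pi$. The Hellinger distance is given by $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. The law of a Poisson process with intensity $\alpha$ is $\Pi(\alpha)$.

**One queue.** Let $P_t$ be the M/G/1 workload semigroup and $\tau$ the time to empty. Let $P_t^\circ$ be the semigroup killed at $\tau$. Put $\psi(x)=\lambda\bar G(x)\mathbf 1\{x\ge0\}$. We use the following classical facts [1]. The law $\pi$ has finite mean and equals $(1-\rho)\delta_0+\pi^+$, where $\pi^+$ has density $f=\pi*\psi\le\lambda$. Also $\mathbb E_x\tau=x/(1-\rho)$.

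Define
$$\alpha B=\alpha*G-\alpha,\qquad \sigma_t=\pi BP_t,\qquad \gamma_t=(1-\rho)\,GP_t^\circ .$$
Thus $\sigma_t$ is the effect of one extra task $t$ time units ago, and $\gamma_t$ describes a busy period of age $t$. A monotone coupling and a decomposition by age give
$$\int_0^\infty\|\sigma_t\|_1\,dt\le2\,\mathbb E_{\pi*G}\tau<\infty,\qquad \pi^+=\lambda\int_0^\infty\gamma_t\,dt. \tag{1}$$

**Conditions on the service time.** Both conditions require $G$ to have a density $g$.

- **(A)** $\displaystyle\int_0^\infty \frac{x\,g(x)^2}{\bar G(x-1)}\,dx<\infty$, with $0/0=0$.
- **(B$_q$)** $g(x)\le C\bar G(x-1)$ for all large $x$, and $\mathbb P(g(X)>L)=O(L^{1-q})$ as $L\to\infty$.

The tail bound in (B$_q$) holds if the support is bounded, if $g$ is eventually nonincreasing, or if the hazard rate is eventually bounded. The second part of (B$_q$) holds if $g\in L^q$.

The tail bound and local integrability of $xg(x)^2$ together imply (A). So (A) covers phase-type, uniform, lognormal, truncated Pareto and finite-variance Pareto laws. It also covers Gamma and Weibull laws of every shape.

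## 4 Main Results

Under (A), let $h_t=d\sigma_t/d\pi$ and define an operator on $L^2(\pi)$ by
$$K\phi=\lambda\int_0^\infty\langle h_t,\phi\rangle\,h_t\,dt.$$
Lemma 2 shows that $K$ has finite trace. Let $\kappa_1\ge\kappa_2\ge\dots\ge0$ be its eigenvalues, and put
$$\Psi(c)=d_{TV}\Big(\bigotimes_{j}\mathcal N(0,1+c\kappa_j),\ \bigotimes_j\mathcal N(0,1)\Big),\qquad\Psi(\infty)=1.$$

**Theorem 1.** *Assume (A). If $k^2/n\to c\in[0,\infty]$, then $D_n\to\Psi(c)$. Moreover $\Psi(0)=0$, and $0<\Psi(c)<1$ for $0<c<\infty$.*

The converse direction needs no density, and it already holds for the task delays.

**Theorem 2.** *Let $G$ be any distribution allowed in Section 3. If $\liminf k^2/n>0$, then $\liminf D_n'>0$. If $k^2/n\to\infty$, then $D_n'\to1$.*

**Corollary 1.** *Under (A), the statements $D_n\to0$, $D_n'\to0$ and $k=o(\sqrt n)$ are equivalent. When they hold,*
$$\sup_{t\ge0}\Big|\mathbb P\big(\max_{i\le k}V_i\le t\big)-\mathbb P(V_1\le t)^k\Big|\to0 .$$

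This follows from the two theorems, since the supremum is at most $D_n'$.

For rough densities, let $1<q<2$ and define
$$k_q(n)=\begin{cases}n^{q/(4-q)},&q<4/3,\\ n^{1/2}(\log n)^{-1/4},&q=4/3,\\ n^{1/2},&q>4/3.\end{cases}$$

**Theorem 3.**

*(i) If (B$_q$) holds and $k=o(k_q(n))$, then $D_n\to0$.*

*(ii) Let $q\le4/3$. Suppose $G$ has a density and, for some $x_0>0$ and all small $\delta$,*
$$G([x_0,x_0+\delta])\ge\delta^{1-1/q}/C. \tag{2}$$
*If $\liminf k/k_q(n)>0$, then $\liminf D_n>0$. If $k/k_q(n)\to\infty$, then $D_n\to1$.*

**Corollary 2.** *Let $X$ be a positive constant plus a Gamma variable of shape $a$. Let $k_*$ equal $n^{1/(3-4a)}$, $n^{1/2}(\log n)^{-1/4}$ or $n^{1/2}$, according as $a<1/4$, $a=1/4$ or $a>1/4$. Then $D_n\to0$ if and only if $k=o(k_*)$, and $D_n\to1$ if $k/k_*\to\infty$.*

Indeed, for $a\le1/4$, both (B$_q$) and (2) hold with $q=1/(1-a)$. For $a>1/4$, (B$_q$) holds for some $q>4/3$, and Theorem 2 gives the converse. In particular, every exponent in $(1/3,1/2]$ is the critical exponent of some density.

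## 5 Proofs of the Square-Root Threshold

**Proof sketch.** We make the queues conditionally i.i.d. (Lemma 1). We then prove a central limit theorem for their conditional law (Lemmas 2 and 3), and turn it into a limit for the total variation distance (Lemma 4).

**Coupling.** In the *Bernoulli system*, jobs arrive at rate $\Lambda$, and each job sends a task to each queue independently with probability $p$. Let $N$ be the Poisson process on $(0,\infty)$ of the ages of past jobs at time $0$.

Given $N$, the steady-state workloads are i.i.d. with a law that we call $\nu_N$. If the queues instead start from independent copies of $\pi$ at time $-T$, we call the conditional law $\nu_{N,T}$.

### 5.1 Lemmas Needed for Theorems 1 and 2

**Lemma 1.** *Suppose $p\to0$, $m\le k$ and $mp=O(1)$. There is a horizon $T\to\infty$ with $pT\to0$ such that $\pi^{(n,m)}$, $\mathbb E\nu_N^{\otimes m}$ and $\mathbb E\nu_{N,T}^{\otimes m}$ are within $o(1)$ of each other in total variation.*

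**Lemma 2.** *Suppose $G$ has a density.*

*(a) The density $f$ is bounded below on each $(0,b]$. On $(0,\infty)$ we have $\bar G(x-1)\le Cf(x)$ and $f*G\le Cf$.*

*(b) Under (A), $\int_0^\infty\|\sigma_t\|_2^2\,dt<\infty$, and for all signed $\alpha$ and all $T>0$,*
$$\int_0^T\|\alpha BP_t\|_2^2\,dt\le C(1+T)\|\alpha\|_2^2 .$$

**Lemma 3.** *Suppose $p\to0$, $T\to\infty$ and $pT\to0$.*

*(a) For every $G$ and every bounded $\phi$,*
$$p^{-1/2}(\nu_{N,T}-\pi)(\phi)\Rightarrow\mathcal N\Big(0,\ \lambda\int_0^\infty\sigma_t(\phi)^2dt\Big).$$

*(b) Under (A), $h_N=d\nu_{N,T}/d\pi-1$ satisfies $\mathbb E\|h_N\|^2=O(p)$ in the norm of $L^2(\pi)$. In that space, $p^{-1/2}h_N$ converges in distribution to a centered Gaussian with covariance $K$.*

**Lemma 4.** *Let $(1+\zeta_m/\sqrt m)\pi$ be random probability measures, with $\zeta_m\Rightarrow\zeta$ in $L^2(\pi)$ as $m\to\infty$. Let $(e_j)$ be an orthonormal basis, and let $(Z_j)$ be standard normals independent of each other and of $\zeta$. Then*
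$$d_{TV}\Big(\mathbb E\big((1+\zeta_m/\sqrt m)\pi\big)^{\otimes m},\pi^{\otimes m}\Big)\to d_{TV}\big((Z_j+\langle\zeta,e_j\rangle)_j,\ (Z_j)_j\big)<1 .$$

### 5.2 Proof of Theorems 1 and 2 Given Lemmas

Let $\phi(w)=e^{-w}$. An extra task never lowers the workload. For small $t$, it strictly raises the workload $t$ time units later with positive probability. Hence
$$v:=\lambda\int_0^\infty\sigma_t(\phi)^2dt>0. \tag{3}$$

*Proof of Theorem 2.* By passing to subsequences, assume $p\to p_0$. Put $Y_i=e^{-V_i}$, $b=\mathbb Ee^{-X}$ and $s^2=\operatorname{Var}Y_1>0$.

Suppose first that $p_0=0$. Fix $0<c<\liminf k^2/n$ and take $m=\lfloor c/p\rfloor$, which is eventually at most $k$. By Lemma 1 we may give the workloads the law $\mathbb E\nu_{N,T}^{\otimes m}$.

Given $N$, the $Y_i$ are bounded and i.i.d. with mean $b\,\nu_{N,T}(\phi)$. By Lemma 3(a), their conditional variance tends to $s^2$ in probability. The conditional central limit theorem and Lemma 3(a) give
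$$m^{-1/2}\sum_{i\le m}(Y_i-\mathbb EY_i)\Rightarrow\mathcal N(0,s^2+cb^2v).$$
Under independence the limit is $\mathcal N(0,s^2)$. So $\liminf D_n'$ is at least the distance between these two normal laws. That distance is positive and tends to $1$ as $c\to\infty$.

Now suppose $p_0>0$, and fix $m$. On any bounded time interval, the input to the first $m$ queues converges in total variation to that of the Bernoulli system with parameter $p_0$. By the coupling bound (4) below, $\pi^{(n,m)}$ converges in total variation to that system's law $\mathbb E\nu_N^{\otimes m}$.

Let $t_1$ be the age of the youngest job, and $\nu'$ the conditional workload law just after it arrived. Then
$$\nu_N(\phi)=\int e^{-(w-t_1)_+}\,\nu'(dw).$$
This is strictly increasing in $t_1$ while it is below $1$. The age $t_1$ is exponential and independent of $\nu'$, so $\nu_N(\phi)\ne\pi(\phi)$ almost surely. As $m\to\infty$, the sample mean of $Y_1,\dots,Y_m$ therefore separates the mixture from the product law. Hence $D_n'\to1$. ∎

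*Proof of Theorem 1.* The case $c=\infty$ follows from Theorem 2. Otherwise apply Lemma 1 with $m=k$. If $c=0$, then (P4) and Lemma 3(b) give
$$D_n\le o(1)+\big(k\,\mathbb E\|h_N\|^2\big)^{1/2}=o(1)+O(\sqrt{kp})\to0 .$$
If $0<c<\infty$, then $\sqrt k\,h_N$ converges to a Gaussian with covariance $cK$. Lemma 4, applied in an eigenbasis of $K$, gives $D_n\to\Psi(c)<1$. Finally, $\kappa_1>0$ by (3), so $\Psi(c)>0$. ∎

### 5.3 Proof of Lemmas

**Proof of Lemma 1.** Run two copies of $m$ queues on the same input for time $T$, from initial laws whose marginals all equal $\pi$. The two copies of a queue agree once the larger one has emptied. Thus, in either system, starting from $\pi^{\otimes m}$ instead of the stationary law changes the law at time $0$ by at most
$$2m\,\mathbb P_\pi(\tau>T). \tag{4}$$
Since $\mathbb E_\pi\tau<\infty$, we have $t\,\mathbb P_\pi(\tau>t)\to0$. Taking $T=\varepsilon_n/p$ with $\varepsilon_n\to0$ slowly enough makes (4) vanish.

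It remains to compare the inputs of the two systems. In the original system, let $S_i$ count the queues among the first $i$ that a given job selects. The job selects the next queue with conditional probability $(k-S_i)/(n-i)$. This has mean $p$ and variance at most $ip(1-p)/(n-i)^2$.

The relative entropy of Bernoulli$(p')$ with respect to Bernoulli$(p)$ is at most $(p'-p)^2/(p(1-p))$. By the chain rule, one job therefore contributes at most $m^2/(2(n-m)^2)$. Over the horizon, the relative entropy between the inputs is at most
$$\frac{\Lambda Tm^2}{2(n-m)^2}\le\frac{\lambda pT}{2(1-p)^2}\to0 .$$
Pinsker's inequality finishes the proof. ∎

**Proof of Lemma 2.** (a) Put $\chi_b=\mathbf 1_{[0,b]}$. The function $\psi$ is bounded below near $0$, so $\psi+\psi^{*J}$ is bounded below on $[0,b]$ for large $J$. Since $\pi*\psi=\pi^+\le\pi$, we have $\pi*\psi^{*j}\le f$ for every $j\ge1$. Therefore
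$$\pi*\chi_b\le C_bf. \tag{5}$$
The atom of $\pi$ at $0$ now gives the first claim.

Let $\psi_1(x)=\bar G(x-1)\mathbf 1\{x\ge0\}$. Monotonicity of $\bar G$ gives
$$\psi_1\le\chi_2+\lambda^{-1}\psi*\chi_2,\qquad \psi\le\lambda\chi_1+\psi*\chi_1,\qquad G*\chi_1\le\psi_1 .$$
The first inequality and (5) give $\pi*\psi_1\le Cf$, and in particular $\psi_1\le Cf$. The second gives $f\le(\lambda+1)\pi*\chi_1$. The third then gives $f*G\le(\lambda+1)\pi*\psi_1\le Cf$.

(b) Let $Q$ be a sub-probability kernel with $\pi Q\le C_0\pi$. By Cauchy–Schwarz,
$$\|(u\pi)Q\|_2^2\le C_0\int u(x)^2\,Q(x,\mathbb R_+)\,\pi(dx). \tag{6}$$
This applies to $P_t$ and $P_t^\circ$ with $C_0=1$. By (a), it also applies to $Q(x,\cdot)=\mathbf 1\{x>0\}\,\delta_x*G$. Using (6), (a) and (A),
$$\int_0^\infty\|GP_t^\circ\|_2^2\,dt\le\frac1{1-\rho}\int_0^\infty\frac{xg(x)^2}{f(x)}\,dx<\infty. \tag{7}$$
The measure $GP_t-GP_t^\circ$ is a sub-probability mixture of the laws $\delta_0P_s$, so it is at most $\pi/(1-\rho)$. Write
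$$\alpha BP_t=\alpha\{0\}\,GP_t^\circ+\alpha\{0\}\,(GP_t-GP_t^\circ)+(\alpha Q-\alpha)P_t .$$
Since $|\alpha\{0\}|\le\|\alpha\|_2$, the second claim of (b) follows from (6) and (7).

For $\alpha=\pi$, the same identity reads $\sigma_t=\gamma_t+\sigma_t'$ with $|\sigma_t'|\le C\pi$. Hence $\|\sigma_t'\|_2^2\le C(\|\sigma_t\|_1+\|\gamma_t\|_1)$. The first claim now follows from (1) and (7). ∎

**Proof of Lemma 3.** An extra job acts on the conditional law of a queue by the operator $I+pB$. Averaging over $N$ produces $P_t$ between extra jobs. Thus, for $F=\nu_{N,T}(\phi)$ and ages $T>t_1>\dots>t_j>0$,
$$\mathbb E\,\nabla_{t_1}\cdots\nabla_{t_j}F=p^j\,\pi BP_{t_1-t_2}BP_{t_2-t_3}\cdots BP_{t_j}(\phi).$$
Apply the chaos expansion (P3), using $\Lambda p^2=\lambda p$ and taking the gaps between ages as variables. This gives
$$F=\pi(\phi)+p\int_0^T\sigma_t(\phi)\,(N(dt)-\Lambda\,dt)+F'(\phi), \tag{8}$$
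$$\mathbb EF'(\phi)^2\le\sum_{j\ge2}(\lambda p)^j\int_{[0,T]^j}\big(\sigma_{s_1}BP_{s_2}\cdots BP_{s_j}(\phi)\big)^2\,ds. \tag{9}$$

(a) Take $|\phi|\le1$. Since $\|\alpha BP_s\|_1\le2\|\alpha\|_1$, (1) bounds (9) by $Cp\sum_{j\ge1}(4\lambda pT)^j=o(p)$. Put $a(t)=\sigma_t(\phi)$, which is square integrable. After division by $\sqrt p$, the integral term in (8) has log-characteristic function
$$\frac\lambda p\int_0^T\big(e^{iu\sqrt p\,a(t)}-1-iu\sqrt p\,a(t)\big)\,dt\ \longrightarrow\ -\frac{\lambda u^2}2\int_0^\infty a(t)^2dt,$$
by dominated convergence.

(b) The law $\nu_{N,T}$ has a density on $(0,\infty)$, so $\nu_{N,T}\ll\pi$. Choose an orthonormal basis $(\phi_i)$ of $L^2(\pi)$ by applying Gram–Schmidt to the indicators of a countable generating algebra. These functions are bounded. Sum (9) over them, and use Parseval's identity and Lemma 2(b):
$$\sum_i\mathbb EF'(\phi_i)^2\le Cp\sum_{j\ge1}\big(Cp(1+T)\big)^j=o(p).$$
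Thus $p^{-1/2}h_N$ is within $o(1)$ in mean square of $\sqrt p\int_0^Th_t\,(N(dt)-\Lambda dt)$. The covariance of this integral is dominated by the trace-class operator $K$. This gives the moment bound and tightness in $L^2(\pi)$. Part (a) identifies the limit. ∎

**Proof of Lemma 4.** Let $W_1,W_2,\dots$ be i.i.d. with law $\pi$, and define
$$\mathcal L_m(z)=\prod_{i\le m}\Big(1+\frac{z(W_i)}{\sqrt m}\Big),\qquad \mathcal L_\infty(z)=\exp\Big(\sum_j\langle z,e_j\rangle Z_j-\tfrac12\|z\|^2\Big).$$
For possible values $z$ of $\zeta_m$ and of $\zeta$, respectively, these are nonnegative, have mean one, and have second moment at most $e^{\|z\|^2}$. The two distances in the lemma are $\mathbb E(1-\mathbb E_{\zeta_m}\mathcal L_m(\zeta_m))_+$ and $\mathbb E(1-\mathbb E_\zeta\mathcal L_\infty(\zeta))_+$. The latter is less than $1$ because $\mathcal L_\infty>0$.

Replace each inner expectation by an average over $J$ independent copies. Splitting according to whether the norm exceeds $R$, the $L^1$ error is at most
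$$J^{-1/2}e^{R^2/2}+2\,\mathbb P(\|\zeta_m\|>R),$$
and likewise for $\zeta$. By tightness, it suffices to prove convergence for fixed $J$. By Skorokhod's representation, it then suffices to treat $J$ deterministic sequences $z_m\to z$ in $L^2(\pi)$.

For such a sequence, the functions $z_m^2$ are uniformly integrable. So $\max_{i\le m}|z_m(W_i)|/\sqrt m\to0$ in probability, and Taylor expansion gives
$$\log\mathcal L_m(z_m)=m^{-1/2}\sum_{i\le m}z(W_i)-\tfrac12\|z\|^2+o_{\mathbb P}(1).$$
The multivariate central limit theorem gives joint convergence of the $J$ likelihood ratios. Since $y\mapsto(1-y)_+$ is bounded and continuous on $\mathbb R_+$, the lemma follows. ∎

## 6 Rough Densities: Proof of Theorem 3

**Proof sketch.** Keep the dependence on $N$ only in the job that starts the current busy period. This replaces $\nu_N$ by the finite measure
$$\tilde\nu_N=(1-\rho)\delta_0+p\int\gamma_t\,N(dt),$$
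which is affine in $N$. Lemma 5 bounds the error. Lemmas 6 and 7 then compare a Poisson sample from $\tilde\nu_N$ with a Poisson sample from $\pi$.

For $M\ge1$, define
$$Q_M=\mathbb E\,\Pi\Big(Mp\int\gamma_t\,N(dt)\Big),\qquad \Delta(M)=d_{TV}\big(Q_M,\Pi(M\pi^+)\big).$$
Under $Q_M$, a job of age $t$ contributes an independent cluster with law $\Pi(Mp\gamma_t)$. The nonempty clusters form a Poisson process. Its intensity $\mathcal M$ is the restriction of $\Lambda\int\Pi(Mp\gamma_t)\,dt$ to nonempty configurations, and is finite. Also put
$$\eta(M)=\begin{cases}M^{4/q-2}p,&q<4/3,\\ Mp\sqrt{\log 2M},&q=4/3,\\ Mp,&q>4/3.\end{cases}$$
In all three cases, $Mp$ and $M^{4/q-2}p$ are at most $C\eta(M)$.

### 6.1 Lemmas Needed for Theorem 3

**Lemma 5.** *If $G$ has a density and $p\le1/2$, then $\mathbb EH^2(\nu_N,\tilde\nu_N)\le Cp$.*

**Lemma 6.** *Under (B$_q$), $\Delta(M)\le C\eta(M)$.*

**Lemma 7.** *Under the hypotheses of Theorem 3(ii), if $M$ is large and $Mp\le1$, then*
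$$\Delta(M)\ge\big(1+C/\eta(M)+C/\eta(M)^2\big)^{-1}.$$

### 6.2 Proof of Theorem 3 Given Lemmas

Let $\delta_j=d_{TV}(\mathbb E\nu_N^{\otimes j},\pi^{\otimes j})$, which is nondecreasing in $j$. Conditioning on the number of points gives
$$d_{TV}\big(\mathbb E\Pi(M\nu_N),\Pi(M\pi)\big)=\mathbb E\,\delta_{\mathrm{Poi}(M)} .$$
By Lemma 5 and (P4), replacing $\nu_N$ by $\tilde\nu_N$ changes the left side by at most $C\sqrt{Mp}$. After this replacement, the points at $0$ have the same law on both sides and are independent of the other points. So
$$\big|\mathbb E\,\delta_{\mathrm{Poi}(M)}-\Delta(M)\big|\le C\sqrt{Mp}. \tag{10}$$
Note that $\eta(k)$ tends to $0$, stays away from $0$, or tends to $\infty$ exactly when $k/k_q(n)$ does.

(i) Since $\mathbb P(\mathrm{Poi}(k)\ge k)\ge1/2$, Lemmas 1 and 6 and (10) give
$$D_n\le o(1)+C\eta(k)+C\sqrt{kp}\to0 .$$

(ii) By Theorem 2 and a subsequence argument, we may assume $p\to0$. Fix $0<\eta_0<\liminf\eta(k)$, and let $m$ be the least integer with $\eta(m)\ge\eta_0$. Then $m\to\infty$ and $\eta(m)\to\eta_0$. Because $q\le4/3$, it follows that $mp\to0$. Eventually $m\le k$ and $\eta(m/2)\ge\eta_0/4$.

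Lemma 1 and (10) give
$$D_n\ge\delta_m-o(1)\ge\Delta(m/2)-\mathbb P(\mathrm{Poi}(m/2)>m)-o(1).$$
By Lemma 7, $\liminf D_n\ge(1+C/\eta_0+C/\eta_0^2)^{-1}$. This bound is positive and tends to $1$ as $\eta_0\to\infty$. ∎

### 6.3 Proof of Lemmas

**Proof of Lemma 5.**

*Step 1: reveal the busy period's age and task sizes.* Fix an age $t$ and sizes $x=(x_1,\dots,x_\ell)$. Put $d_j=x_1+\dots+x_j$, and suppose $d_\ell>t$. Measure time forward from $-t$.

Let $\mathcal A$ be the event that the queue receives exactly $\ell-1$ tasks during $(0,t)$, at times $a_2<\dots<a_\ell$ with $a_j<d_{j-1}$. Put $F=\mathbb P(\mathcal A\mid N)$. Let $z_t$ be the conditional probability, given $N$, that the queue is empty just before age $t$. The variables $F$ and $z_t$ depend on disjoint parts of $N$, and $\mathbb Ez_t=1-\rho$.

On $(0,\infty)$, the measure $\nu_N$ is the image of
$$p\,N(dt)\sum_\ell z_tF\,\mathbf 1\{d_\ell>t\}\,G^{\otimes\ell}(dx)$$
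under $(t,x)\mapsto d_\ell-t$. Replacing $z_tF$ by $(1-\rho)\mathbb EF$ gives $\tilde\nu_N$. Define
$$d\Omega=\lambda(1-\rho)\,dt\sum_\ell\mathbf 1\{d_\ell>t\}\,G^{\otimes\ell}(dx).$$
For a function $\Phi$ of the current busy period, $\int\mathbb E[\mathbf 1_{\mathcal A}\Phi]\,d\Omega$ is its steady-state mean, with $\Phi=0$ when the queue is idle. In particular, $\int\mathbb EF\,d\Omega=\rho$.

We use the elementary bounds
$$\big(\sqrt{z_tF}-\sqrt{(1-\rho)\mathbb EF}\big)^2\le\frac{2F(z_t-\mathbb Ez_t)^2}{1-\rho}+2(1-\rho)\big(\sqrt F-\sqrt{\mathbb EF}\big)^2$$
and $\mathbb E(\sqrt F-\sqrt{\mathbb EF})^2\le2\operatorname{Var}\sqrt F$. With (P1) and (P4), they give
$$\mathbb EH^2(\nu_N,\tilde\nu_N)\le C\operatorname{Var}z_0+4\int\operatorname{Var}\sqrt F\,d\Omega. \tag{11}$$
An extra job of age $s$ affects the queue at time $0$ only if it selects the queue and the queue then stays busy. So (P2) gives $\operatorname{Var}z_0\le\Lambda p^2\,\mathbb E_{\pi*G}\tau\le Cp$.

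*Step 2: resample one arrival.* For a job $s$ of $N$ in the time window of $\mathcal A$, let $\hat p_s$ be the probability that it selects the queue, given $N$ and $\mathcal A$. Then
$$F(N-\delta_s)=F(N)\,\frac{1-\hat p_s}{1-p}.$$
Use (P2), (P1) and the inequality $|1-\sqrt y|\le|1-y|$ to get
$$\operatorname{Var}\sqrt F\le\mathbb E\sum_s\frac{F\,(\hat p_s-p)^2}{(1-p)^2}\le4\,\mathbb E\Big[F\sum_s(\hat p_s^2+p^2)\Big]. \tag{12}$$

Put $a_1=0$, $a_{\ell+1}=t$ and $I_j=(a_{j-1},\,a_{j+1}\wedge d_{j-1})$. Given $N$, $\mathcal A$ and the other arrivals, $a_j$ is uniform on the $N(I_j)$ jobs in $I_j$. Hence
$$\hat p_s=\mathbb E\Big[\sum_{j=2}^\ell\frac{\mathbf 1\{s\in I_j\}}{N(I_j)}\,\Big|\,N,\mathcal A\Big].$$
Every point lies in at most two of the intervals $I_j$. Jensen's inequality therefore gives
$$\sum_s\hat p_s^2\le2\,\mathbb E\Big[\sum_{j=2}^\ell\frac1{N(I_j)}\,\Big|\,N,\mathcal A\Big].$$
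Given the queue's arrivals, the other jobs form a Poisson process of rate $\Lambda(1-p)\ge\lambda/(2p)$. So $N(I_j)$ is one plus a Poisson variable, and $\mathbb E[1/(1+\mathrm{Poi}(y))]\le1/y$. Substituting in (12),
$$\operatorname{Var}\sqrt F\le Cp\,\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(t+\ell+\sum_{j=2}^\ell\frac1{|I_j|}\Big)\Big].$$

*Step 3: the three terms have finite steady-state means.* The age and the remaining length of a stationary busy period have the same law, so $t$ has mean $\mathbb E_\pi\tau$. By Little's law, $\ell$ has mean $\lambda\mathbb E_{\pi*G}\tau$.

For the sum, charge term $j$ to task $j-1$. A typical task leaves workload $V\sim\pi*G$ on arrival, and the next two interarrival times $E_1,E_2$ are independent exponentials. By Campbell's formula, the mean of the sum is
$$\lambda\,\mathbb E\Big[\mathbf 1\{E_1<V\}\int_{E_1}^{\tau}\frac{ds}{\min(V,\,E_1+E_2,\,s)}\Big]\le\lambda\,\mathbb E\Big[\frac{\tau\mathbf 1\{E_1<V\}}V+\frac\tau{E_1+E_2}+\tau+|\log E_1|\Big].$$
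This is finite, because
$$\mathbb E[\tau\mid V,E_1,E_2]\le\frac{V+2\mathbb EX}{1-\rho},\qquad\mathbb P(E_1<V\mid V)\le\lambda V,\qquad\mathbb E\frac1{E_1+E_2}=\lambda .$$
Inserting these bounds in (11) proves the lemma. ∎

**Proof of Lemma 6.** We may assume that $\eta=\eta(M)$ is below a small constant.

*Step 1: split the density.* Let $u_t=d\gamma_t/d\pi$ and $R(s,t)=\langle u_s,u_t\rangle$ in $L^2(\pi)$. By (1), $\iint R\,ds\,dt=\rho/\lambda^2$.

By (B$_q$) and Lemma 2(a), there are $b$ and $L_0\ge1$ such that, for $L\ge L_0$, the set $\{g/f>L\}$ lies in $(0,b]$ and has $G$-measure at most $CL^{1-q}$. Let $G_1$ be the restriction of $G$ to this set, and $G_0=G-G_1$. Split $\gamma_t=\gamma_t^0+\gamma_t^1$ and $u_t=u_t^0+u_t^1$ accordingly. Put $R_{ij}(s,t)=\langle u_s^i,u_t^j\rangle$.

We have $u_t^0\le L$ and $\|\gamma_t^1\|_1\le CL^{1-q}$. By (6),
$$\|\gamma_t^0\|_2^2\le\int_0^LG\{g/f>y\}\,dy\le CL^{2-q}.$$
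Consequently,
$$R_{00}+R_{01}+R_{10}\le Y:=CL^{2-q}. \tag{13}$$

Let $U_x=\int_0^\infty P_t^\circ(x,\cdot)\,dt$. The workload has no downward jumps, so $U_x\le U_b$ for $x\le b$. A busy period passes through $b$ with positive probability, so (1) and the strong Markov property give $U_b\le C\pi$. Hence
$$\int_0^\infty u_t^1\,dt\le CL^{1-q},\qquad\iint R_{11}\le CL^{2-2q}. \tag{14}$$

Since (13) and (14) hold for every $L\ge L_0$, we obtain, for all $y\ge0$,
$$\iint(R-y)_+\le C(1+y)^{-(2q-2)/(2-q)}.$$
Now $(R\wedge Y)^2\le2\int_0^Y(R-y)_+\,dy$. It follows that
$$\iint(R\wedge Y)^2+Y\iint R_{11}\le C\begin{cases}L^{4-3q},&q<4/3,\\ \log 2L,&q=4/3,\\ 1,&q>4/3.\end{cases} \tag{15}$$
From here on, take $L=L_0M^{2/q}$.

*Step 2: interpolate between the two processes.* Finite signed measures on finite point configurations form a commutative Banach algebra, with superposition as the product and $1=\delta_\emptyset$. For a positive measure $\alpha$, put $[\alpha]=\alpha-\|\alpha\|_1\delta_\emptyset$. Then $e^{[\alpha]}$ is the probability law of the union of a Poisson process of clusters with intensity $\alpha$. Viewing points as one-point clusters, we have $\Pi(M\pi^+)=e^{[M\pi^+]}$ and $Q_M=e^{[\mathcal M]}$.

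Put $\beta=M\pi^+/2$. The one-point part of $\mathcal M$ is at least $e^{-Mp}M\pi^+\ge\beta$. In the identity
$$e^{[\mathcal M]}-e^{[M\pi^+]}=\int_0^1e^{[y\mathcal M+(1-y)M\pi^+]}\big([\mathcal M]-[M\pi^+]\big)\,dy,$$
the exponential on the right is therefore $\Pi(\beta)$ times a probability measure.

Let $S_t^i=[Mp\gamma_t^i]$ and $S_t=S_t^0+S_t^1$. Using (1), we conclude that
$$2\Delta(M)\le\Lambda\,\Big\|\Pi(\beta)\int_0^\infty\big(e^{S_t}-1-S_t\big)\,dt\Big\|_1. \tag{16}$$
Decompose the integrand as
$$e^{S_t^0}\big(e^{S_t^1}-1-S_t^1\big)+\big(e^{S_t^0}-1-S_t^0\big)+\big(e^{S_t^0}-1\big)S_t^1. \tag{17}$$

*Step 3: bound the three terms.* By Taylor's formula, the first term of (17) has norm at most $\frac12\|S_t^1\|_1^2\le2(Mp\|\gamma_t^1\|_1)^2$. By (14), it contributes at most $CM^2pL^{2-2q}\le C\eta$ to (16).

For the other two terms, we bound the $L^1$ norm by the $L^2(\Pi(\beta))$ norm of the density. Note that $Mp\gamma_t^i=2pu_t^i\beta$, and put $\theta=2Mp^2$. By (P5), the densities of $\Pi(\beta)e^{xS_s^0+yS_s^1}$ and $\Pi(\beta)e^{x'S_t^0+y'S_t^1}$ have inner product
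$$\exp\big\{\theta\,(xx'R_{00}+xy'R_{01}+yx'R_{10}+yy'R_{11})\big\}.$$
Differentiate in the parameters and integrate over $s$ and $t$. The squared $L^2$ norms of the second and third integrated terms are then
$$\iint\big(e^{\theta R_{00}}-1-\theta R_{00}\big),\qquad\iint\Big(\big(e^{\theta R_{00}}-1\big)\theta R_{11}+e^{\theta R_{00}}\theta^2R_{01}R_{10}\Big).$$
This computation is valid for bounded $u^1$. In general, apply it to $u^1\wedge L'$, which only lowers the $R_{ij}$, and let $L'\to\infty$ in the resulting $L^1$ bound.

We have $\theta Y\le CMp\cdot M^{4/q-2}p\le C\eta^2\le1$. Each of $R_{00}$, $R_{01}$ and $R_{10}$ is at most $R\wedge Y$. So both displayed integrals are at most $C\theta^2$ times the left side of (15). Since $\Lambda\theta=2\lambda Mp$, these two terms contribute at most $C\eta$ to (16) in each case of (15). ∎

**Proof of Lemma 7.** We count close pairs. For an even function $0\le\phi\le1$ and a configuration $\omega$, let $U(\omega)=\sum\phi(w-w')$, summed over ordered pairs of distinct points. Its mean under $Q_M$ exceeds its mean under $\Pi(M\pi^+)$ by
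$$\beta_\phi=\int U\,d\mathcal M=\lambda M^2p\int_0^\infty\!\!\iint\phi(w-w')\,\gamma_t(dw)\gamma_t(dw')\,dt .$$

*Variance.* Let $S(w)$ be the sum of $\phi(w-w')$ over the points $w'$ of the process. Adding a cluster $\omega$ increases $U$ by $U(\omega)+2\sum_{w\in\omega}S(w)$. The square of this increment is at most
$$2|\omega|^2U(\omega)+8|\omega|\sum_{w\in\omega}S(w)^2 .$$
Each job's cluster is Poisson with mean size at most $1$. So (P1) gives, for $\varphi\ge0$,
$$\int|\omega|^2U(\omega)\,d\mathcal M\le10\beta_\phi,\qquad\int|\omega|\sum_{w\in\omega}\varphi(w)\,d\mathcal M\le2M\pi^+(\varphi).$$
The second inequality and $f\le\lambda$ give $\mathbb ES(w)^2\le(\lambda M\int\phi)^2+2\lambda M\int\phi^2$. Applying (P2) to the process of clusters yields
$$\operatorname{Var}U\le C\Big(\beta_\phi+M^3\Big(\int\phi\Big)^2+M^2\int\phi^2\Big). \tag{18}$$
The same argument, with one-point clusters, proves (18) under $\Pi(M\pi^+)$.

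*Mean.* For $t<x_0$, consider a busy period with no second arrival by age $t$. This gives
$$\gamma_t([x_0-t,\,x_0-t+\delta])\ge(1-\rho)e^{-\lambda t}\,G([x_0,x_0+\delta]).$$
By (2), for small $\delta$,
$$\int_0^\infty\gamma_t^{\otimes2}\{|w-w'|\le\delta\}\,dt\ge\delta^{2-2/q}/C. \tag{19}$$

If $q<4/3$, take $\phi(z)=\mathbf 1\{|z|\le M^{-2}\}$. Then $\beta_\phi\ge\eta/C$ and $\operatorname{Var}U\le C(\beta_\phi+1)$.

If $q=4/3$, take
$$\phi(z)=\frac1{2M}\int_{M^{-2}}^{M^{-1}}\delta^{-3/2}\,\mathbf 1\{|z|\le\delta\}\,d\delta\ \le\ (M^2|z|\vee1)^{-1/2}\,\mathbf 1\{|z|\le1/M\}.$$
Then (19) gives $\beta_\phi\ge Mp\log M/C\ge\eta\sqrt{\log M}/C$, and (18) gives $\operatorname{Var}U\le C(\beta_\phi+\log M)$.

*Conclusion.* Let $v_1,v_2$ be the variances of $U$ under the two laws. Center $U$ at the midpoint of its two means, and integrate it against the difference of the laws. Cauchy–Schwarz gives
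$$\beta_\phi^2\le2\Delta(M)\,\big(v_1+v_2+\beta_\phi^2/2\big).$$
In both cases this is the stated bound. ∎

### 6.4 Explaining the Thresholds and Possible Extensions

The proofs identify two ways to detect dependence. The first is an average over the queues. The common arrival process moves such an average by order $\sqrt{k/n}$, against sampling noise of order $1/\sqrt k$. This effect is present for every $G$ and gives the threshold $\sqrt n$.

The second is a pair of nearly equal workloads. Suppose one job starts two busy periods, and both service times fall within $k^{-2}$ of a singularity of $g$. The two workloads then stay closer than independent busy queues typically come. In Corollary 2, the expected number of such pairs has order $k^{3-4a}/n$, so this effect appears first when $a<1/4$. A singularity at zero, as in an unshifted Gamma law, is harmless because those tasks leave almost at once.

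Our results have three limits. We do not determine the threshold for every $G$. We obtain the limiting profile only under (A). Finally, our converses concern the vectors of workloads and task delays, and do not imply that the approximation of the job delay alone fails.

## 7 Conclusions

For service-time densities satisfying (A), the range $k=o(n^{1/4})$ of [14] extends to $k=o(\sqrt n)$. This range is exact, and a Gaussian formula describes the transition. No service-time distribution with finite second moment allows a larger range. There is, however, no single critical value for all densities: shifted Gamma laws realize every critical exponent in $(1/3,1/2]$.

## Appendix A: Some Properties of Poisson Processes and Distances

Let $N$ be a Poisson process with $\sigma$-finite intensity $\alpha$, and put $\nabla_sF=F(N+\delta_s)-F(N)$. Facts (P1)–(P3) are in [7, Chs. 4 and 18].

**(P1) Mecke equation.** For $\Phi\ge0$,
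$$\mathbb E\sum_{s\in N}\Phi(s,N)=\int\mathbb E\,\Phi(s,N+\delta_s)\,\alpha(ds).$$

**(P2) Poincaré inequality.** For square-integrable $F$,
$$\operatorname{Var}F\le\int\mathbb E(\nabla_sF)^2\,\alpha(ds).$$

**(P3) Chaos expansion.** For square-integrable $F$, put $f_j(s_1,\dots,s_j)=\mathbb E\,\nabla_{s_1}\cdots\nabla_{s_j}F$. Then
$$F=\mathbb EF+\int f_1\,d(N-\alpha)+F',\qquad\mathbb E(F')^2=\sum_{j\ge2}\frac1{j!}\int f_j^2\,d\alpha^{\otimes j}.$$

**(P4) Hellinger distance.** Taking images under a map does not increase $H$. For probability measures,
$$d_{TV}(\alpha^{\otimes m},\beta^{\otimes m})\le\sqrt m\,H(\alpha,\beta),\qquad H((1+h)\pi,\pi)\le\|h\|_{L^2(\pi)}.$$
For finite measures, $d_{TV}(\Pi(\alpha),\Pi(\beta))\le H(\alpha,\beta)$.

**(P5) Poisson likelihood ratios.** Let $\beta$ be finite, and let $h,h'\ge-1$ be bounded. The density of $\Pi((1+h)\beta)$ with respect to $\Pi(\beta)$ is
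$$e^{-\beta(h)}\prod_{w\in\omega}(1+h(w)).$$
The densities for $h$ and $h'$ have inner product $e^{\beta(hh')}$ in $L^2(\Pi(\beta))$.
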